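# A short convergence proof for the topic-biased user reputation model

Claude

*Autonomous unpublished manuscript*

**Abstract** The topic-biased model of Li, Li, King, Lyu and Yu alternately estimates item scores and per-topic user reputation. Their main theorem concerns the algorithm TB-$L_1$-AVG, with ratings in $[0,1]$, damping factor $\lambda\in(0,1)$ and initial reputations equal to 1. It states that the scores converge to a unique fixed point, with error at most $\lambda^s$ after $s$ rounds. Existing proofs for such algorithms bound consecutive differences, sum a geometric series, and then treat uniqueness and the rate separately. In this paper, we obtain convergence, uniqueness and the rate from one inequality between two runs of the algorithm. The proof adapts the classical treatment of contractions on bounded sets, takes a few lines, and invokes no fixed-point theorem. It also covers the other five topic-biased algorithms, with uniqueness for the three squared-error ones necessarily restricted (we use scores in $[0,1]$). Finally, we show that for TB-$L_1$-AVG no smaller error bound depending only on $\lambda$ and $s$ is possible.

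**Keywords** User reputation · Topic-biased model · Rating system · Fixed point · Rate of convergence

## 1 Introduction

A rating system combines the ratings of many users into one score per item. Reputation-based algorithms discount users whose ratings lie far from the scores. Since scores and reputations then depend on each other, they are computed by iteration. Li et al. [4] propose a topic-biased model (TBM), in which a user has one reputation for each topic, and derive six algorithms from it.

Their main theorem is stated in two parts, for the algorithm TB-$L_1$-AVG with ratings in $[0,1]$, damping factor $\lambda\in(0,1)$ and initial reputations equal to 1:

- the item scores converge to a unique fixed point [4, Theorem 1];
- after $s$ rounds, each score is within $\lambda^s$ of its limit [4, Theorem 2].

Their proof compares round $s$ with round $s+1$. The resulting differences must be summed, and two further arguments are needed for uniqueness and the rate.

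We compare two whole runs instead. Reputations never leave $[1-\lambda,1]$, so a run that is given a head start of *any* length begins within $\lambda$ of the original run. The scores of the two runs then differ by at most $\lambda^s$ at round $s$. This one bound is both the Cauchy condition and the rate. Comparing with a constant run gives uniqueness.

Our contributions are as follows:

- First, we prove both parts of the theorem together, with the original constant and with fewer steps than any earlier proof we know. The underlying contraction idea is classical, and we credit it in Sect. 2.
- Second, we carry the proof over to the other five algorithms by one common argument. For the squared-error algorithms, uniqueness holds among scores in $[0,1]$ and can fail among all real scores.
- Finally, we show that the bound $\lambda^s$ is optimal for TB-$L_1$-AVG in the worst case over rating data.

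Section 2 reviews earlier proofs. Section 3 states the model and proves the theorem. Section 4 treats optimality, and Sect. 5 concludes. The other five algorithms are handled in the Appendix.

## 2 Related work

### 2.1 Convergence of reputation-based algorithms

The analysis in [4] follows that of Li, Yu, Huang and Cheng [5] for rating networks without topics. It consists of an induction on consecutive differences, a geometric series with an $\epsilon$–$N$ argument, a proof of uniqueness by contradiction, and a second induction for the rate. The same four steps appear in [6] for trust networks, where the one-round estimate is isolated as a property of "vector-valued contractive functions."

The closest work, and the simplest earlier treatment we know, is due to Saúde et al. [8, Sect. 2]; see also [9]. They assume that the two updates are Lipschitz and that their composition is a contraction. This shortens the formulas, but the two inductions and the geometric series remain, and the Lipschitz assumptions still have to be verified for TBM. More recently, Seliuchenko [10] analyzes another topic-aware reputation iteration by appealing to Banach's fixed-point theorem.

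### 2.2 Short proofs of the contraction principle

On a bounded space, the iterated images of a contraction have geometrically shrinking diameters. Kolodner [3] proves Banach's theorem by first treating bounded spaces with Cantor's intersection theorem; see Boyd and Wong [2] for an account and a variant. Our comparison of a run with its own shift is the sequential form of this well-known idea, and we do not claim it as a new principle. Palais [7] avoids the geometric series in another way. His Cauchy estimate carries a factor $1/(1-\lambda)$, so the bound $\lambda^s$ would need a further step.

The one-round estimate in our Lemma 1 is the one underlying [4–6]. What we add is the comparison of runs through their *initial reputations*. These differ by at most $\lambda$, which makes the Cauchy estimate coincide with the optimal error bound.

## 3 Model

We recall the model in Sect. 3.1, illustrate it in Sect. 3.2, and give the complete proof in Sect. 3.3.

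### 3.1 Topic-biased model and algorithms

There are finitely many users $i$, items $j$ and topics $k$. Let $M_j\neq\emptyset$ be the set of users who rate item $j$, and let $N_i\neq\emptyset$ be the set of items rated by user $i$. As in [4], we assume throughout that:

- the ratings are normalized, $R_{ij}\in[0,1]$;
- each item has a topic distribution, $b_{jk}\ge0$ and $\sum_k b_{jk}=1$;
- the damping factor satisfies $0<\lambda<1$.

For $j\in N_i$, put $w_{ijk}=b_{jk}/\sum_{l\in N_i}b_{lk}$. If the denominator vanishes, put $w_{ijk}=0$. This convention affects no score, because the reputation of user $i$ on topic $k$ then has coefficient zero in Eq. 1 below.

From a real matrix $c^0$ of initial reputations, TB-$L_1$-AVG computes, for $s=1,2,\dots$,

$$r_j^{s}=\sum_{i\in M_j}\sum_k\frac{R_{ij}b_{jk}}{|M_j|}\;c_{ik}^{s-1},\tag{1}$$

$$c_{ik}^{s}=1-\lambda\sum_{j\in N_i}w_{ijk}\,\bigl|R_{ij}-r_j^{s}\bigr|.\tag{2}$$

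We call the resulting sequence a *run*. The *standard run*, which is the one used in [4], has $c^0_{ik}=1$ for all $i,k$. A *fixed point* is a real pair $(r,c)$ satisfying Eqs. 1 and 2 with the superscripts removed. We write $\|\cdot\|$ for the largest absolute value of an entry.

The proof uses one feature of these equations:

> $(*)$ In Eq. 1, and in the sum in Eq. 2, the coefficients are nonnegative and total at most 1. Hence each sum lies in $[0,1]$ if its inputs do, and it changes by at most $\delta$ if each input changes by at most $\delta$.

### 3.2 A toy example

Take one topic, one item, two users with ratings 0 and 1, and $\lambda=1/2$. The standard run has scores $1/2,\,3/8,\,11/32,\dots$, which tend to $1/3$. Restarting from $c^1=(3/4,3/4)$ gives $3/8,\,11/32,\dots$, the same sequence shifted by one round.

In this example, no score $r^0$ yields $c^0=(1,1)$ through Eq. 2, since it would have to equal both 0 and 1. The base cases of the inductions in [4, 8] use such an $r^0$, and so need a small repair. The issue does not arise when runs are compared through $c^0$.

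### 3.3 Convergence property

**Lemma 1** *Any two runs $(r^s,c^s)$ and $(\tilde r^s,\tilde c^s)$ of TB-$L_1$-AVG on the same data satisfy*

$$\|r^s-\tilde r^s\|\le\lambda^{s-1}\|c^0-\tilde c^0\|\qquad(s\ge1).$$

*Proof* The number $|R_{ij}-r_j|$ changes by no more than $r_j$ does. So $(*)$, applied to Eqs. 1 and 2, gives

$$\|r^s-\tilde r^s\|\le\|c^{s-1}-\tilde c^{s-1}\|,\qquad \|c^s-\tilde c^s\|\le\lambda\|r^s-\tilde r^s\|\qquad(s\ge1).$$

Apply these alternately until $c^0$ is reached. □

**Theorem 1** *Under the assumptions of Sect. 3.1, TB-$L_1$-AVG has exactly one fixed point $(r^\infty,c^\infty)$. The standard run converges to it, and $\|r^s-r^\infty\|\le\lambda^s$ for all $s\ge1$.*

*Proof* By $(*)$, reputations in $[0,1]$ give scores in $[0,1]$, and these give reputations in $[1-\lambda,1]$. The standard run therefore has $\|c^0-c^t\|\le\lambda$ for every $t\ge0$. The run started from $c^t$ is the standard run shifted by $t$ rounds, so Lemma 1 yields

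$$\|r^s-r^{s+t}\|\le\lambda^s\qquad(s\ge1,\ t\ge0).\tag{3}$$

Thus $r^s$ is a Cauchy sequence. Call its limit $r^\infty$. Letting $t\to\infty$ in Eq. 3 gives $\|r^s-r^\infty\|\le\lambda^s$. Since the right-hand sides of Eqs. 1 and 2 are continuous, $c^s$ has a limit $c^\infty$ and $(r^\infty,c^\infty)$ is a fixed point.

If $(\tilde r,\tilde c)$ is any fixed point, the run started from $\tilde c$ is constant, so Lemma 1 gives $r^s\to\tilde r$. Hence $\tilde r=r^\infty$, and $\tilde c=c^\infty$ by Eq. 2. □

This proves Theorems 1 and 2 of [4]. The only outside fact used is that Cauchy sequences of real numbers converge.

### 3.4 Discussion

Table 1 compares the steps of the three proofs.

**Table 1** Steps in the convergence proofs

| Step | Li et al. [4] | Saúde et al. [8] | Sect. 3.3 |
|---|---|---|---|
| One-round estimate | Derived five times | Assumed in the general theorem | Derived once |
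| Inductions on that estimate | Two | Two | One |
| Geometric series and choice of $N$ | Needed | Needed | Not needed |
| Uniqueness | Separate computation | Appeal to the Banach space setting | Constant run in Lemma 1 |
| Rate $\lambda^s$ | Separate proof | Separate proof | The Cauchy estimate itself |

One could also quote Banach's theorem. To reach the bound $\lambda^s$ in that way, one would still prove the two inequalities in Lemma 1, check that reputations stay in $[1-\lambda,1]$, and iterate the inequalities against the fixed point. The same work already gives Eq. 3, so the appeal to Banach's theorem can be dropped.

## 4 Optimality of the rate

This section shows that the short proof loses nothing in the constant. It is not needed for Theorem 1.

**Theorem 2** *For every $\lambda\in(0,1)$, $s\ge1$ and $\epsilon>0$, there are rating data, with one topic and ratings in $\{0,1\}$, on which the standard run of TB-$L_1$-AVG has $\|r^s-r^\infty\|>\lambda^s-\epsilon$.*

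*Proof* Take the complete $m$-ary tree with its root at depth 0 and its leaves at depth $2s+1$. Vertices at even depth are items, vertices at odd depth are users, and edges are ratings. Edges at the leaves have rating 0, and all other edges have rating 1. With one topic, Eqs. 1 and 2 take ordinary averages over neighbors.

All items at depth at most $2s-2$ have $r^1_j=1$. Suppose that $t<s$ and that $r^t_j=1$ at all depths up to $2(s-t)$. Then $c^t_i=1$ at depths up to $2(s-t)-1$, and hence $r^{t+1}_j=1$ at depths up to $2(s-t-1)$. By induction, the root has score 1 at round $s$.

At the fixed point, define the *deficit* of a vertex as one minus its score or reputation. All deficits lie in $[0,1]$. The children of a non-leaf vertex form a fraction at least $q=m/(m+1)$ of its neighbors. Moreover:

- an item at depth $2s$ has score at most $1/(m+1)$, and thus deficit at least $q$;
- the deficit of a user at depth less than $2s$ is $\lambda$ times the mean deficit of its neighbors;
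- the deficit of an item at depth less than $2s$ is the mean deficit of its neighbors.

Moving up the tree, we find that the root has deficit at least $q(\lambda q^2)^s$. Therefore $\|r^s-r^\infty\|\ge\lambda^s q^{2s+1}$, and this lower bound tends to $\lambda^s$ as $m\to\infty$. □

## 5 Conclusion

For ratings in $[0,1]$ and $0<\lambda<1$, the convergence theorem for TB-$L_1$-AVG follows from one inequality between two runs. Comparing the standard run with its shifts gives the limit and the error bound $\lambda^s$. Comparing it with a constant run gives uniqueness. The bound is optimal in the worst case, so any improvement must use further information about the rating data.

## 6 Appendix

The six algorithms in [4, Table 3] share Eq. 1. Their reputation updates all have the form

$$c^s_{ik}=1-\lambda A_{ik}\Bigl(\bigl(\varphi(R_{ij}-r^s_j)\bigr)_{j\in N_i}\Bigr).\tag{4}$$

Here $\varphi(z)=|z|$ for the $L_1$ algorithms and $\varphi(z)=z^2/2$ for the Square algorithms. For AVG, MAX and MIN respectively, $A_{ik}(x)$ is

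$$\sum_{j\in N_i}w_{ijk}x_j,\qquad\max_{j\in N_i}b_{jk}x_j,\qquad\min_{j\in N_i}b_{jk}x_j.$$

**Theorem 3** *Under the assumptions of Sect. 3.1, Theorem 1 holds as stated for the three $L_1$ algorithms. It holds for the three Square algorithms when fixed points are required to have scores in $[0,1]$.*

*Proof* Each $A=A_{ik}$ is nondecreasing in every input, has $A(0)=0$, and satisfies $A(x+\delta\mathbf 1)\le A(x)+\delta$ for $\delta\ge0$. It therefore takes inputs in $[0,1]$ to a value in $[0,1]$. As in Blackwell's argument [1], $\|x-y\|\le\delta$ implies

$$A(x)\le A(y+\delta\mathbf 1)\le A(y)+\delta,$$

and likewise with $x$ and $y$ exchanged. Thus $A$ has both properties concluded in $(*)$. For the $L_1$ algorithms, Sect. 3.3 now applies word for word, with Eq. 4 in place of Eq. 2.

For the Square algorithms, $\varphi$ maps $[-1,1]$ into $[0,1]$, and on that interval

$$|\varphi(z)-\varphi(z')|=\tfrac12|z+z'|\,|z-z'|\le|z-z'|.$$

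Hence runs with initial reputations in $[0,1]$ stay in $[0,1]$, and Lemma 1 holds for any two of them. A fixed point with scores in $[0,1]$ has reputations in $[0,1]$ by Eq. 4. The proof of Theorem 1 therefore uses only such runs, and it applies unchanged. □

The restriction for the Square algorithms cannot be dropped. With one user, one item, one topic and rating 1, both $r=c=1$ and $r=c=1-2/\lambda$ are fixed points.
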